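# A short proof of Quas' theorem on the prefix entropy estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quas proved that Grassberger's prefix estimator converges almost surely to the entropy for every stationary ergodic process on a countable alphabet that has finite time-zero entropy and satisfies a Doeblin condition. We give a short proof from Birkhoff's theorem and the formula for entropy as a conditional entropy. It uses neither recurrence times nor the Shannon–McMillan–Breiman theorem. Under the corresponding hypotheses, the method also applies to random fields on $\mathbb Z^d$ with countably many symbols.

*Key words and phrases:* entropy estimation, prefixes, Doeblin condition.

## Introduction

The more information a sequence carries, the fewer symbols one has to read to tell its positions apart. Grassberger [3] turned this observation into an entropy estimator. The purpose of this note is to show how little is needed to prove that it converges.

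Let $(X_n)_{n\in\mathbb Z}$ be a stationary ergodic process with a countable alphabet $S$. We realize it as the coordinate process on $S^{\mathbb Z}$, with law $\mu$ and left shift $T$. The word $x_i\cdots x_j$ is written $x_i^j$, and we call $x_i^{i+k-1}$ the *$k$-word at $i$*. Logarithms are natural, $H$ is Shannon entropy, and $h=\lim_k H(X_0^{k-1})/k$ is the entropy of the process. For $0\le i<n$, the *prefix length* at $i$ is

$$L_i^n(x)=\inf\{k\ge1:\ x_i^{i+k-1}\ne x_j^{j+k-1}\text{ for all } 0\le j<n,\ j\ne i\}.$$

The *Doeblin condition* asks for an integer $r\ge1$ and a number $\alpha\in(0,1)$ such that, almost surely,

$$\mathbf P\{X_0=s\mid X_{-r},X_{-r-1},\dots\}\le\alpha\qquad\text{for all }s\in S.\tag{1}$$

**Theorem 1** (Quas [11]). *Let $(X_n)$ be a stationary ergodic process on a countable alphabet which satisfies $H(X_0)<\infty$ and (1). Then $0<h<\infty$ and, for $\mu$-almost every $x$,*

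$$\lim_{n\to\infty}\frac{n\log n}{\sum_{i=0}^{n-1}L_i^n(x)}=h.\tag{2}$$

For finite alphabets, Shields [12] showed that most prefix lengths are close to $(\log n)/h$, and that ergodicity alone does not give (2). Kontoyiannis and Suhov [6] controlled the remaining prefixes by a Doeblin condition. Quas' proof for countable alphabets uses the Shannon–McMillan–Breiman theorem and Shields' upper bound, which rests on the Ornstein–Weiss recurrence theorem [9]. It also needs a separate argument for overlapping recurrences and an approximation by finite alphabets.

The shortest earlier route we know to limits of this kind is that of Kontoyiannis, Algoet, Suhov and Wyner [5]. They treat averages of match lengths by combining the recurrence theorem, an integrable majorant and Maker's ergodic theorem [8]. The recurrence theorem in turn has a short proof due to Kontoyiannis [4] (see also [2, Section 2]). That proof uses Kac's lemma, the Shannon–McMillan–Breiman theorem and an estimate by conditional probabilities.

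Our proof keeps only a form of this last estimate (Lemma 2) and the two-line case of Maker's argument for indicator functions (Lemma 1). Both are proved below. The simplification comes from counting repeated words instead of following the recurrence of each word. At least half of the occurrences of a repeated word are copies of an *earlier* occurrence, and the probability of making a copy is bounded by conditioning on the past. This one bound controls both the typical prefix and the longest prefix, and it is indifferent to overlaps and to the size of the alphabet.

The division into three parts is that of [11], as is the idea of the count in part (A). The Borel–Cantelli argument in part (C) is that of [6]. The Markov and infinite-past approximations are the ones used by Algoet and Cover [1].

Section 1 contains the whole proof of Theorem 1. Section 2 carries it over to random fields, and Section 3 comments on the hypotheses.

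## 1. Proof of Theorem 1

Let $R(n,k)$ be the number of $i\in[0,n)$ whose $k$-word also occurs at some $j$ with $0\le j<i$. Thus $n-R(n,k)$ is the number of distinct $k$-words at the positions $0,\dots,n-1$. We have

$$R(n,k)\le\big|\{0\le i<n:\ L_i^n>k\}\big|\le 2R(n,k).\tag{3}$$

Indeed, a word found at exactly $l\ge2$ of these positions contributes $l-1$ to $R(n,k)$ and $l$ to the middle term, while a word found once contributes to neither.

For $b>0$ put $k_b=k_b(n)=\lceil b\log n\rceil$. We shall prove three statements about the limit $n\to\infty$:

(A) if $bh<1$, then almost surely $R(n,k_b)=n-o(n)$;

(B) if $bh>1$, then almost surely $R(n,k_b)=o(n)$;

(C) there is a $c>0$ such that almost surely $R(n,k_c)=0$ for all large $n$.

These imply the theorem. We have $h\le H(X_0)<\infty$, and $h=0$ would put (A) in conflict with (C). If $b<1/h$, then (3) and (A) give

$$\sum_{i<n}L_i^n\ge k_b\,R(n,k_b)=(b+o(1))\,n\log n.$$

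By (3) and (C), eventually no $L_i^n$ exceeds $k_c$. So if $b>1/h$, then (3) and (B) give

$$\sum_{i<n}L_i^n\le nk_b+2R(n,k_b)\,k_c=(b+o(1))\,n\log n.$$

Letting $b$ tend to $1/h$ from both sides through the rationals yields (2).

To prove (A)–(C), let $g_m(x)$ be the conditional probability of the symbol $x_0$ given $x_{-m}^{-1}$, for $m\ge0$. Let $g(x)$ be its conditional probability given the whole past $x_{-\infty}^{-1}$. Since $H(X_0)<\infty$, the standard formula for entropy (see [10]) reads

$$h_m:=-\int\log g_m\,d\mu\ \downarrow\ h=-\int\log g\,d\mu\qquad(m\to\infty).\tag{4}$$

For a fixed $m$, to be chosen in part (A), set

$$p_k(x)=\prod_{t=0}^{k-1}g(T^tx),\qquad q_k(x)=\prod_{t=0}^{k-1}g_{\min(t,m)}(T^tx).$$

Then $p_k(T^ix)$ is the conditional probability of the word $x_i^{i+k-1}$ given $x_{-\infty}^{i-1}$. The number $q_k(x)$ is the probability of the word $x_0^{k-1}$ under the $m$-step Markov approximation of $\mu$. By (4) and Birkhoff's theorem,

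$$-\frac1k\log p_k\to h,\qquad-\frac1k\log q_k\to h_m\qquad\text{almost surely.}\tag{5}$$

**Lemma 1.** *Suppose almost every point lies in only finitely many of the measurable sets $E_1,E_2,\dots$. Then for almost every $x$,*

$$\frac1n\big|\{0\le i<n:\ T^ix\in E_k\}\big|\to0\qquad\text{as }n,k\to\infty.$$

*Proof.* For each $K$, Birkhoff's theorem bounds the upper limit by $\mu(\bigcup_{k\ge K}E_k)$. This tends to $0$ as $K\to\infty$. ∎

**Lemma 2.** *For $j<i$, $k\ge1$ and $\delta>0$,*

$$\mu\{x:\ x_i^{i+k-1}=x_j^{j+k-1},\ p_k(T^ix)\le\delta\}\le\delta.$$

*Proof.* Condition on $x_{-\infty}^{i-1}$. The equality then leaves just one candidate for $x_i^{i+k-1}$, namely the first $k$ symbols of the periodic sequence $x_j^{i-1}x_j^{i-1}\cdots$. If this word has conditional probability greater than $\delta$, the event cannot occur. Otherwise the event has conditional probability at most $\delta$. ∎

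*Proof of* (A). Choose $m$ and $a$ with $h_m<a<1/b$. By (5), Lemma 1 applies to $E_k=\{q_k<e^{-ak}\}$. So, with $k=k_b$, all but $o(n)$ of the positions $i<n$ carry a $k$-word of Markov probability at least $e^{-ak}$. There are at most $e^{ak}\le e^an^{ab}=o(n)$ such words. Hence the number $n-R(n,k)$ of distinct words is $o(n)$. ∎

*Proof of* (B). Choose $a$ with $1/b<a<h$. By (5), Lemma 1 applies to $E_k=\{p_k>e^{-ak}\}$. Put $N_k=\lfloor e^{k/b}\rfloor$, and let $Z_k$ count the pairs $0\le j<i<N_k$ with equal $k$-words and $T^ix\notin E_k$. By Lemma 2,

$$\mathbf E\sum_k\frac{Z_k}{N_k}\le\sum_kN_ke^{-ak}<\infty,$$

so $Z_k=o(N_k)$ almost surely. For $k=k_b$ we have $n\le N_k\le e^{1/b}n$, and therefore

$$R(n,k)\le Z_k+\big|\{0\le i<n:\ T^ix\in E_k\}\big|=o(n).\qquad∎$$

*Proof of* (C). Given $x_{-\infty}^{-1}$, the word $x_0^{r-1}$ is no more likely than its last symbol, so (1) gives $p_r\le\alpha$. Grouping the factors of $p_k$ in runs of $r$, we get $p_k\le\alpha^{k/r-1}$ almost surely. Lemma 2, summed over pairs, now gives

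$$\mu\{R(n,k)>0\}\le n^2\alpha^{k/r-1}.$$

For $c=4r/\log(1/\alpha)$ and $k=k_c$, this is at most $\alpha^{-1}n^{-2}$. The Borel–Cantelli lemma gives (C), and with it Theorem 1. ∎

## 2. Extension to higher dimensions

Quas proved an analogue of Theorem 1 for random fields with a finite alphabet [11, Theorem 2]. The restriction on the alphabet came from the version of the Shannon–McMillan–Breiman theorem used there, and he raised the possibility of removing it. Our argument does not need it. Match-length estimators for random fields are also studied in [5].

Let $\mu$ be a probability measure on $S^{\mathbb Z^d}$, invariant and ergodic under the shifts $(T_ux)_v=x_{u+v}$. Put $|v|=\max_l|v_l|$ and $A_k=\{0,\dots,k-1\}^d$, and let $h=\lim_k k^{-d}H(X_v:v\in A_k)$. The *$k$-pattern at $v$* is $(x_{v+w})_{w\in A_k}$. For $v\in A_n$, let $L_v^n$ be the least $k$ for which this pattern occurs at no other site of $A_n$. The Doeblin condition now asks for $r\ge1$ and $\alpha\in(0,1)$ such that, almost surely,

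$$\mathbf P\{X_0=s\mid X_v,\ |v|\ge r\}\le\alpha\qquad\text{for all }s\in S.\tag{6}$$

**Theorem 2.** *Let $(X_v)_{v\in\mathbb Z^d}$ be a stationary ergodic field on a countable alphabet which satisfies $H(X_0)<\infty$ and (6). Then $0<h<\infty$ and, almost surely,*

$$\lim_{n\to\infty}\frac{\sum_{v\in A_n}L_v^n}{n^d(\log n)^{1/d}}=\Big(\frac dh\Big)^{1/d}.$$

*Proof.* In place of Birkhoff's theorem we use Wiener's theorem [7, Chapter 6]: if $f$ is integrable, then $k^{-d}\sum_{w\in A_k}f\circ T_w\to\int f\,d\mu$ almost surely. It gives Lemma 1 for averages over $A_n$.

Let $\prec$ be the lexicographic order. Let $R(n,k)$ count the $v\in A_n$ whose $k$-pattern occurs at some $u\in A_n$ with $u\prec v$, and put $k_b=\lceil(bd\log n)^{1/d}\rceil$. Inequality (3) and the deduction following it carry over. It therefore suffices to prove (A)–(C), with $n^d-o(n^d)$ and $o(n^d)$ as the right-hand sides in (A) and (B).

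*Conditional probabilities.* Define $g$ by conditioning on the sites $w\prec0$, and $g_m$ by conditioning on those which also have $|w|\le m$. As $H(X_0)<\infty$, conditional entropy is continuous along increasing $\sigma$-algebras, so $h_m\downarrow h_\infty:=-\int\log g\,d\mu$. The chain rule in the order $\prec$ writes $H(X_v:v\in A_k)$ as a sum of $k^d$ terms lying in $[h_\infty,h_0]$. Those indexed by $A_k'=\{m,\dots,k-m-1\}^d$ are at most $h_m$. Hence $h=h_\infty$, which is (4). Set

$$p_k=\prod_{w\in A_k}g\circ T_w,\qquad q_k=\prod_{w\in A_k'}g_m\circ T_w\prod_{w\in A_k\setminus A_k'}g_0\circ T_w.$$

The function $q_k$ depends only on the $k$-pattern at $0$. Summing out the symbols in decreasing order shows that its sum over all patterns is at most $1$. Wiener's theorem, applied on $A_k$ and on $A_k'$, gives (5) with $k^{-d}$ in place of $1/k$.

Lemma 2 also holds for sites $u\prec v$. To see this, put

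$$Y_w=\mathbf 1\{x_{v+w}=x_{u+w}\}\big/g(T_{v+w}x),\qquad w\in A_k.$$

The symbols at the sites preceding $v+w$ determine $x_{u+w}$ and every $Y_{w'}$ with $w'\prec w$. Given these symbols, $Y_w$ has mean at most $1$. Thus $\mathbf E\prod_wY_w\le1$. The product is at least $1/\delta$ when the patterns at $u$ and $v$ agree and $p_k(T_vx)\le\delta$, so this event has probability at most $\delta$.

*Part* (A). Take $h_m<a<1/b$ and $E_k=\{q_k<e^{-ak^d}\}$. For $k=k_b$, the number of distinct patterns is at most $e^{ak^d}+o(n^d)$, and $e^{ak^d}=n^{abd+o(1)}=o(n^d)$.

*Part* (B). Take $1/b<a<h$, $E_k=\{p_k>e^{-ak^d}\}$ and $N_k=\lfloor e^{k^d/(bd)}\rfloor$. Let $Z_k$ count the pairs $u\prec v$ in $A_{N_k}$ with equal $k$-patterns and $T_vx\notin E_k$. Then $\mathbf EZ_k\le e^{(2/b-a)k^d}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $Z_k\le k^2e^{(2/b-a)k^d}$ for all large $k$. For $k=k_b$ we have $n\le N_k$, so

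$$R(n,k)\le Z_k+o(n^d)\le n^{(2-ab)d+o(1)}+o(n^d)=o(n^d).$$

*Part* (C). Fix $u\ne v$ and $k\ge4r^2$. Put $z=v-u$ if $|v-u|\ge r$, and $z=r(v-u)$ otherwise, so that $|z|\ge r$. Choose a grid $W\subset v+[r^2,k-r^2)^d$ of spacing $r$ with at least $(k/(2r))^d$ sites. If the $k$-patterns at $u$ and $v$ agree, then $x_w=x_{w-z}$ for every $w\in W$. (When $|v-u|<r$, apply the agreement $r$ times; the margin $r^2$ allows this.)

Choose a coordinate $l$ and a sign $\sigma$ with $\sigma z_l\ge r$, and list $W$ in nondecreasing order of $\sigma w_l$. The site $w-z$ is at distance at least $r$ from $w$. So are $w'$ and $w'-z$, for every $w'$ listed before $w$. By (6), each equality $x_w=x_{w-z}$ therefore has conditional probability at most $\alpha$ given the earlier ones. Summing over $u$ and $v$ gives

$$\mu\{R(n,k)>0\}\le n^{2d}\alpha^{(k/(2r))^d}.$$

For $c=4(2r)^d/\log(1/\alpha)$ and $k=k_c$, the right side is at most $n^{-2d}$, and the Borel–Cantelli lemma finishes the proof. ∎

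## 3. Concluding remarks

The Doeblin condition enters only in part (C). Without it, (3), (A) and (B) still apply to any stationary ergodic process on a countable alphabet with $H(X_0)<\infty$ and $h>0$. They show that for each $\varepsilon>0$, almost surely all but $o(n)$ of the ratios $L_i^n/\log n$ lie within $\varepsilon$ of $1/h$. This recovers the trimmed result of Shields [12] and its extension in [11].

Since the proof rests on Birkhoff's theorem, it gives no rate of convergence. In particular, it does not address the question raised in [11] about the difference between the mean prefix length and $(\log n)/h$.
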